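\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\F}{\mathbb{F}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\Bf}{\mathfrak{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\stmt}[2]{\par\medskip\noindent\textbf{#1} (\textbf{#2}).}
\newcommand{\pf}{\par\medskip\noindent\textsc{Proof}: }
\newcommand{\qed}{\hspace*{\fill}$\square$\par\medskip}

\begin{document}

\title{Nonlinear Realizations of Linear Codes on Graphs:\\ The Cost of Group Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a cycle-free graph, a linear code has a linear realization whose state spaces are minimal among all realizations, linear or not. This paper shows that on cyclic graphs, linear and abelian group realizations can lose a power of the cyclomatic number, even for binary codes. Complexity is measured by the logarithm of the size of the largest constraint code. For large $n$ and $4\le N\le n$, the best group realization with cyclomatic number at most $N$ of almost any systematic $[2n,n]$ code over a prime field $\F_p$ has complexity $\Theta(n/\sqrt N)$. For each fixed $p$, every such code has a nonlinear realization with cyclomatic number at most $N$ and complexity $O(n/N^{1/2+\varepsilon})$, where $\varepsilon>0$ is a very small absolute constant. For $p\ge\max(n,2^N)$, this improves to $O(n\log N/N)$. Conversely, any realization of a linear code over $\F_p$ with cyclomatic number at most $N$ can be made linear on the same graph, with state dimensions (rounded up to positive integers) multiplied by $O(\sqrt N\log^4N)$.
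\end{abstract}

\section{Introduction}

Graph realizations of codes go back to Tanner \cite{T81} and to Wiberg, Loeliger and K\"otter \cite{WLK95}, and were put into normal form by Forney \cite{F01}. A realization describes a code by local constraints on its symbols and on auxiliary states. The sizes of these constraints govern the cost of a decoding iteration. The definition asks for no algebraic structure on the states. When the code is linear, however, nearly all of the theory takes the state spaces to be vector spaces or abelian groups.

On cycle-free graphs this restriction is free. Forney \cite{F14}, building on \cite{FGL13}, shows by elementary group theory that a trim and proper group realization on such a graph has the smallest possible state space on every edge. For cyclic graphs, \cite{F14} reduces the problem to the 2-core, and uses the cyclomatic number $N$ to measure the distance from the cycle-free case.

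We ask how much of this optimality survives as $N$ grows. We find that it does not survive even approximately. Let $\CC_M=\{(x,Mx):x\in\F_p^n\}$, where $p$ is prime and $M$ is an $n\times n$ matrix, and let the complexity of a realization be the base-$p$ logarithm of the size of its largest constraint code. For large $n$ and $4\le N\le n$, we obtain the following complexities with cyclomatic number at most $N$:
\begin{center}
\begin{tabular}{llll}
realizations & matrices & alphabet & complexity\\ \hline
linear or abelian group & almost all $M$ & every $p$ & $\Theta(n/\sqrt N)$\\
unrestricted & all $M$ & every fixed $p$ & $O(n/N^{1/2+\varepsilon})$\\
unrestricted & all $M$ & $p\ge\max(n,2^N)$ & $O(n\log N/N)$
\end{tabular}
\end{center}
The second line is the main result. It includes binary codes, for which quadratic constraints suffice. Our value $\varepsilon=2^{-38}$ makes it purely asymptotic. Since the lower bound in the first line covers all graphs, a better choice of graph does not rescue group realizations.

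Koetter and Vardy \cite{KV03} observed that a minimal tail-biting trellis for a linear code need not be linear. Conti and Boston \cite[Remark 3]{CB14} raise the question of whether minimality among linear trellises implies minimality among all trellises. The equality tests of Alon, Efremenko and Sudakov \cite{AES17} may be read as nonlinear realizations of repetition codes; they save a factor of up to 2 in total state length. Halford and Chugg \cite{HC08} show that cyclomatic number $N$ can divide the complexity of a linear realization by at most $N+1$. Nonlinearity is known to help in network coding and index coding \cite{DFZ05,LS09,BKL11}, but there the edges have prescribed directions, whereas the edges of a realization do not. The related question for circuits is discussed by Jukna and Schnitger \cite{JS11}. We know of no earlier unbounded separation for realizations, once state sizes are rounded up to whole symbols.

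Section 2 fixes terminology. In Section 3, we determine the complexity of group realizations of almost all codes, by merging constraints into fragments and counting.

Section 4 contains the main construction. Many bits are added into a short linear sketch, and a polynomial of degree at most 3 in three sketches confines the resulting interference to a subspace that can be projected away.

In Section 5, we treat large alphabets by residue arithmetic. In Section 6, we show that on a given graph the loss is always $O(\sqrt N\log^4N)$. Thus the separation of Section 5 is optimal up to logarithmic factors.

\section{Realizations and circuits}

In this section, we recall what we need from \cite{F14}, and note that circuits give realizations. Throughout, $p$ is a prime and $\F=\F_p$. Unmarked logarithms are to base 2. Implied constants are absolute, except that those in $O_p$ and $\Omega_p$ may depend on $p$.

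\subsection{Realizations}

A (normal) \emph{realization} $\RR$ is based on a finite connected graph $\G$, in which we allow loops and parallel edges. Each symbol has alphabet $\F$ and is attached to one vertex. Each edge $j$ has a finite \emph{state space} $\SSS_j$. Each vertex $i$ has a \emph{constraint code} $\CC_i$, which is any subset of the product of the alphabets of the symbols and edge ends at $i$. The \emph{behavior} $\Bf$ is the set of assignments to symbols and states that satisfy every constraint. Its projection on the symbols is the code $\CC$ that $\RR$ realizes. If this projection is injective, then $\RR$ is \emph{one-to-one}.

As in \cite{F14}, $\RR$ is a \emph{group realization} if all $\SSS_j$ are finite abelian groups and all $\CC_i$ are subgroups. It is \emph{linear} if in addition all $\SSS_j$ are vector spaces over $\F$.

The \emph{cyclomatic number} of a connected graph with $V$ vertices and $E$ edges is $E-V+1$. Two distinct vertices joined by an edge may be \emph{merged} into a fragment whose constraint hides the state on that edge. This changes neither the code nor the cyclomatic number, and it preserves group structure.

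The \emph{complexity} of $\RR$ is $\max_i\log_p|\CC_i|$. For a positive integer $\kappa$, we say that $\RR$ has \emph{width} $\kappa$ if every vertex has at most four edge ends and at most $\kappa$ symbols, and every state space has at most $p^\kappa$ elements. Its complexity is then at most $5\kappa$.

\subsection{The cut-set bound}

Let $\CC$ be linear, and let $X$ be a set of vertices. We write $\partial X$ for the set of edges with exactly one end in $X$. Let $\CC_{|X}$ be the projection of $\CC$ on the symbols in $X$, and let $\CC_{:X}$ be the projection of those codewords that vanish outside $X$. Put
$$\lambda(X)=\dim\CC_{|X}-\dim\CC_{:X}.$$
Every realization of $\CC$ satisfies the well-known \emph{cut-set bound}
\begin{equation}\label{cut}
\prod_{j\in\partial X}|\SSS_j|\ge p^{\lambda(X)}.
\end{equation}
Indeed, two valid configurations that agree on $\partial X$ can be spliced along $\partial X$, so their symbols in $X$ differ by an element of $\CC_{:X}$.

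The \emph{state space theorem} \cite[Section 6.3]{F14} says that on a cycle-free graph this bound is attained on all edges at once. There is a linear realization with $\dim\SSS_j=\lambda(X)$ whenever $X$ is one side of the edge $j$.

\subsection{Circuits}

Fix a word length $s$, and call the elements of $\F^s$ \emph{words}. A \emph{circuit} is a sequence of \emph{gates}, each of which produces one word. An input gate holds at most $s$ entries of $x$, padded with zeros; each entry of $x$ is held by one input gate. Every other gate applies an arbitrary function to at most three earlier words. The entries of the output are read from non-input gates, at most $s$ from each. Our circuits will all be connected.

\stmt{Lemma}{circuits} If a connected circuit with $L$ gates computes $x\mapsto Mx$, then $\CC_M$ has a one-to-one realization of width $s$ and cyclomatic number at most $6L$. Its graph depends only on the wiring of the circuit.

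\pf Make each gate a constraint. If its word is used $f\ge1$ times, distribute it through a tree of $f-1$ degree-3 equality constraints, which takes $2f-1$ edges. There are at most $3L$ uses, and hence at most $6L$ edges. All states are determined by $x$. \qed

\section{Group realizations of typical codes}

In this section, we show that group realizations obey a square-root law. The lower bound is a counting argument in the manner of Lupanov \cite{L56}. The point to be checked is that a realization with few cycles has a short description, however many vertices it has.

\stmt{Theorem}{group realizations} Let $1\le N\le n$.

(a) Every $\CC_M$ has a linear realization with cyclomatic number at most $N$ and complexity at most $2\lceil n/\sqrt N\rceil$.

(b) Suppose that $n$ exceeds a suitable absolute constant. Then for all but a fraction $p^{-n^2/2}$ of the matrices $M$, every group realization of $\CC_M$ with cyclomatic number at most $N$ has complexity greater than $\lfloor n/(200\sqrt N)\rfloor$.

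\pf (a) Let $g=\lfloor\sqrt N\rfloor+1$, and divide $M$ into $g\times g$ blocks $M_{ij}$ with sides at most $\lceil n/g\rceil$. Use the $g\times g$ grid, whose cyclomatic number is $(g-1)^2$. Column $j$ carries the $j$th block $x_j$ of $x$, and vertex $(i,j)$ adds $M_{ij}x_j$ to a running sum along row $i$.

(b) Put $\kappa=\lfloor n/(200\sqrt N)\rfloor$, which is positive for large $n$. Take a group realization of $\CC_M$ with complexity at most $\kappa$ and cyclomatic number at most $N$. We modify it in three steps.

First, the Sylow $p$-subgroup $\Bf_p$ of $\Bf$ projects onto $\CC_M$. Replace every state space and constraint code by the corresponding projection of $\Bf_p$. The new behavior lies between $\Bf_p$ and $\Bf$, so the code is unchanged. Every state space is now a $p$-group. It is a projection of a constraint code, so its order is at most $p^\kappa$.

Second, as in \cite{F03}, replace each constraint $\CC_i$ on more than three variables by a tree of constraints on three variables each. Every new edge carries a copy of the whole word of $\CC_i$, from which the old variables are read off. The cyclomatic number is unchanged, and the state spaces are still $p$-groups of order at most $p^\kappa$.

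Third, let the \emph{weight} of a vertex be $\kappa$ times its number of edge ends, plus its number of symbols. All weights are at most $3\kappa$. Merge adjacent vertices for as long as this remains true. Let $e(v)$ be the weight of $v$ minus $2\kappa$, so that $e$ is additive under merging, $e(v)\le\kappa$, and
$$\sum_v e(v)\le 2\kappa(N-1)+2n.$$
Suppose that $V>1$ vertices remain. Any two distinct adjacent vertices satisfy $e(u)+e(v)>\kappa$, so every $e(v)$ is positive. Each vertex has at most three edge ends. Summing over the edges of a spanning tree gives $(V-1)\kappa<3\sum_ve(v)$. Hence in all cases
$$V\le 6N+6n/\kappa\le12n.$$

We now count the resulting realizations. There are $2^{O(n\log n)}$ choices for the graph and the positions of the symbols. For each of the at most $3V/2$ edges, there are at most $2^\kappa$ abelian $p$-groups of order at most $p^\kappa$. Each constraint is a subgroup of a $p$-group of order at most $p^{3\kappa}$. It is generated by $3\kappa$ elements, so there are at most $p^{9\kappa^2}$ choices for it. The number of codes realized is therefore at most
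$$2^{O(n\log n)}\,p^{11\kappa^2(6N+6n/\kappa)}\le2^{O(n\log n)}\,p^{n^2/3}.$$
For large $n$ this is at most $p^{n^2/2}$, whereas there are $p^{n^2}$ distinct codes $\CC_M$. \qed

\section{Nonlinear realizations over every prime field}

In this section, we beat the square-root law. The grid of Section 3 spends one constraint on each pair consisting of an input word and an output word. We construct a circuit that computes arbitrary linear functions of $2^r$ input words with $0/1$ entries, using only $O(r)$ gates per output word.

\subsection{Sketches}

Fix an integer $r\ge1$, and put
$$k=2^{25r},\qquad m=2^{24r}.$$
We will compress a vector $u\in\F^k$ into sketches of length $m$.

Let $\Delta$ be an array of positions with $4r$ rows and $Q=2^{29}$ columns. A \emph{transversal} is a set that contains one position from each row. There are $Q^{4r}$ transversals, and each shares $r$ or more positions with at most $2^{4r}Q^{3r}$ of them. Since $Q^r/2^{4r}=k$, a greedy choice gives transversals $I_1,\dots,I_k$ such that
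\begin{equation}\label{design}
|I_j\cap I_{j'}|\le r\qquad(j\ne j').
\end{equation}
This is a design in the sense of Nisan and Wigderson \cite{NW94}.

Let $\Sigma=\{0,1,\dots,63\}$, and let $\Gamma=\Sigma^\Delta$ be the set of all ways to fill the array with digits. For $\theta\in\Gamma$, let $\theta[j]\in\Sigma^{4r}$ be the list of digits of $\theta$ on $I_j$, in row order. Note that $|\Sigma^{4r}|=m$. The \emph{sketch} $h_\theta(u)\in\F^m$ has entries
$$h_\theta(u)_\alpha=\sum_{j:\ \theta[j]=\alpha}u_j\qquad(\alpha\in\Sigma^{4r}).$$

We also need a basis for the space $\F^\Gamma$ of functions on $\Gamma$. A basis for $\F^\Sigma$ consists of the constant function $f_0=1$ and the indicator functions $f_a$ of the nonzero digits $a$. The products
$$f_\beta(\theta)=\prod_{l\in\Delta}f_{\beta_l}(\theta_l)\qquad(\beta\in\Gamma)$$
then form a basis for $\F^\Gamma$. We call $\beta$ \emph{$j$-light} if it has at most $r$ nonzero digits on $I_j$. Such a $\beta$ has at least $3r$ zeros there, so the fraction of indices that are $j$-light is at most
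\begin{equation}\label{light}
2^{4r}\,64^{-3r}=2^{-14r}.
\end{equation}
Let $P_j$ be the span of the $f_\beta$ with $j$-light $\beta$. It contains every function that depends on at most $r$ of the digits on $I_j$, whatever its dependence on the digits outside $I_j$.

We write $\one_\sigma$ for the indicator function of a point $\sigma$.

\stmt{Lemma}{interference} Let $1\le j\le k$ and $\sigma\in\Gamma$. There are linear forms $\phi_\theta$ on $\F^m$ such that, for every $u\in\F^k$, the function $y(\theta)=\phi_\theta(h_\theta(u))$ lies in $u_j\one_\sigma+P_j$.

\pf Let $\chi(\theta)=1$ if $\theta$ agrees with $\sigma$ outside $I_j$, and $\chi(\theta)=0$ otherwise. Put $\phi_\theta(z)=\chi(\theta)z_{\sigma[j]}$. Then $y=\sum_{j'}u_{j'}\psi_{j'}$, where $\psi_{j'}(\theta)$ equals $\chi(\theta)$ if $\theta[j']=\sigma[j]$, and $0$ otherwise. We have $\psi_j=\one_\sigma$. For $j'\ne j$, the only digits on $I_j$ that affect $\psi_{j'}$ are those on $I_j\cap I_{j'}$. Hence $\psi_{j'}\in P_j$, by (\ref{design}). \qed

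\subsection{Squaring the interference}

We would like to remove the interference for all $j$ by a single projection. However, (\ref{light}) guarantees room for only about $2^{14r}$ of the spaces $P_j$, which is fewer than the sketch length $m$. We therefore square the fraction in (\ref{light}).

The tool is the polynomial $3y^2-2y^3$, which fixes $0$ and $1$ and has zero derivative at both. It is the simplest of the modulus-amplifying polynomials used in complexity theory \cite{T91,BT94}. A related cancellation of first-order terms underlies two-server private information retrieval \cite{BIK05}.

Put
$$T=|\Gamma|^3=2^{cr},\qquad c=9\cdot2^{32}.$$

\stmt{Lemma}{reconstruction} There is a linear map $H:\F^{\Gamma^3}\to\F^{T/2}$, computable by $O(rT)$ subtractions, with the following property. For every linear map $A:\F^k\to\F^{T/2}$, there are polynomials $g_\tau$ in $3m$ variables, indexed by $\tau=(\theta_1,\theta_2,\theta_3)\in\Gamma^3$, such that
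\begin{equation}\label{recon}
Au=H\Big(\big(g_\tau(h_{\theta_1}(u),h_{\theta_2}(u),h_{\theta_3}(u))\big)_{\tau\in\Gamma^3}\Big)\qquad\text{for all }u\in\{0,1\}^k.
\end{equation}
The $g_\tau$ have degree at most 3, and at most 2 if $p=2$.

\pf The functions $f_{\beta_1}\otimes f_{\beta_2}\otimes f_{\beta_3}$ form a basis for $\F^{\Gamma^3}$. Call $(\beta_1,\beta_2,\beta_3)$ \emph{bad} if at least two of its components are $j$-light for the same $j$. By (\ref{light}), the fraction of bad triples is at most
$$3k\,2^{-28r}=3\cdot2^{-3r}<\tfrac12.$$
Choose $T/2$ triples that are not bad, and let $H$ map a function to its coefficients at these triples. Then $H$ is surjective. Moreover, $H$ annihilates every product $z_1\otimes z_2\otimes z_3$ in which at least two factors lie in the same $P_j$.

The coefficients of a function $z$ on $\Sigma$ are $z(0)$ and the differences $z(a)-z(0)$. Applying this transformation to each of the $3|\Delta|$ digits in turn computes $H$ with at most $3|\Delta|T=O(rT)$ subtractions.

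The maps $A$ that have a representation (\ref{recon}) of the stated degree form a vector space. Since $H$ is surjective, it suffices to represent the maps
$$u\mapsto u_j\,H(t_1\otimes t_2\otimes t_3),\qquad t_i=\one_{\sigma_i},$$
for all $j$ and all $\sigma_1,\sigma_2,\sigma_3\in\Gamma$. The interference lemma gives functions
$$y_i=u_jt_i+\xi_i,\qquad \xi_i\in P_j\qquad(i=1,2,3),$$
where $y_i(\theta)$ is a fixed linear form in $h_\theta(u)$. Define
$$G=t_1\otimes y_2\otimes y_3+y_1\otimes t_2\otimes y_3+y_1\otimes y_2\otimes t_3-2\,y_1\otimes y_2\otimes y_3.$$
The value $G(\tau)$ is a polynomial $g_\tau$ in the three sketches, whose coefficients do not depend on $u$. Its degree is at most 3, and the cubic term vanishes if $p=2$.

Now expand $G$ in the $t_i$ and $\xi_i$, using $u_j\in\{0,1\}$:
\begin{itemize}
\item The term $t_1\otimes t_2\otimes t_3$ has coefficient $3u_j^2-2u_j^3=u_j$.
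\item Each term with exactly one factor $\xi_i$ has coefficient $2u_j-2u_j^2=0$.
\item Every other term has at least two factors in $P_j$, and is annihilated by $H$.
\end{itemize}
Thus $H(G)=u_jH(t_1\otimes t_2\otimes t_3)$. \qed

For $r\ge3$, linear forms $g_\tau$ could not represent every $A$. They would have $3mT$ coefficients in all, whereas $A$ has $kT/2=2^{r-1}mT$ entries.

\subsection{From sketches to realizations}

We next run many copies of (\ref{recon}) side by side, so that the sketches and the outputs fill whole words.

\stmt{Lemma}{tiles} Let the word length $s$ be a multiple of $m$. On inputs with entries in $\{0,1\}$, every linear map from $2^r$ words to $T/2$ words is computed by a circuit with $O(rT)$ gates. The wiring does not depend on the map.

\pf The input has $2^rs=k(s/m)$ entries. Divide it into $s/m$ \emph{slices} of length $k$. For each $\theta\in\Gamma$, the sketches $h_\theta$ of all the slices together form one word $z_\theta$. This word is a sum of $2^r$ linear functions of single input words. All the $z_\theta$ can therefore be computed with $O(2^r|\Gamma|)=O(T)$ gates.

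Fix $i\le s$. The $i$th entries of the output words form a vector in $\F^{T/2}$, which is a sum of linear functions of the individual slices. Apply the reconstruction lemma to each summand, and add. The vector is then $H$ applied to a function on $\Gamma^3$ whose value at $(\theta_1,\theta_2,\theta_3)$ is determined by $z_{\theta_1},z_{\theta_2},z_{\theta_3}$.

For each triple, one gate computes these values for all $i\le s$ at once. Finally, $H$ is applied to the resulting $T$ words by $O(rT)$ word subtractions. \qed

\stmt{Theorem}{nonlinear realizations} Let $\varepsilon=2^{-38}$ and $1\le N\le n$. Every code $\CC_M$ over $\F_p$ has a one-to-one realization with cyclomatic number at most $N$ and width
$$O_p\big(n/N^{1/2+\varepsilon}\big).$$
The graph does not depend on $M$. If $p=2$, every constraint is defined by equations of degree at most 2.

\pf Let $w\ge2^{c-1}$ be an integer, and let $r\ge1$ be the largest integer with $T/2\le w$. Then $2^r>w^{1/c}/2$. Let $s$ be the least multiple of $m$ with $ws\ge n$, and pad $x$ and $Mx$ to $w$ words each.

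Put $\ell=\lceil\log p\rceil$. With $\ell w$ gates we replace the entries of $x$ by their binary digits; for $p=2$ this step does nothing. Now $Mx$ is a linear function of $\ell w$ words with entries in $\{0,1\}$. Divide this function into
$$\lceil\ell w/2^r\rceil\cdot\lceil2w/T\rceil=O_p\big(w^2/(2^rT)\big)$$
tiles, each with $2^r$ input words and $T/2$ output words. Compute each by the tiles lemma, and add the results. The number of gates is
$$O_p(w^2r/2^r)=O_p(w^{2-1/c}\log w).$$
Since $\delta=2^{-36}<1/c$, this is at most $a_pw^{2-\delta}$ for some constant $a_p\ge1$.

Now take $w=\lfloor(N/(6a_p))^{1/(2-\delta)}\rfloor$. If $w<2^{c-1}$, then $N=O_p(1)$, and the single constraint $\CC_M$ will do. Otherwise, the circuits lemma gives a realization with cyclomatic number at most $N$ and width $s\le n/w+m$. Since $m\le T^{1/3}\le(2w)^{1/3}$, we have $wm\le2w^{4/3}\le N\le n$. Thus $s\le2n/w$. The bound follows, because $1/(2-\delta)\ge1/2+\delta/4$. \qed

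\noindent\textbf{Remark on Boolean circuits}. For $p=2$, we may use (\ref{recon}) directly, with arbitrary Boolean gates of unbounded fan-in. It computes any linear map from $k$ bits to $T/2$ bits with $O(mT)$ wires. Tiling as above, with $r$ maximal subject to $T/2\le n$, computes any $n\times n$ binary linear map with $O(n^2m/k)=O(n^{2-\delta})$ wires. With parity gates alone, almost all such maps need $\Omega(n^2/\log n)$ wires; see \cite{L56,JS11}. \qed

\section{Nonlinear realizations over large prime fields}

In this section, we obtain a much larger saving when $p$ is large. The group $\F_p$ cannot be split into smaller groups, but an integer can be split into residues. We use classical residue arithmetic \cite{G59}. Kedlaya and Umans \cite{KU11} similarly lift from $\F_p$ to the integers in order to evaluate polynomials.

\stmt{Theorem}{large alphabets} Let $4\le N\le n$ and $p\ge\max(n,2^N)$. Every code $\CC_M$ over $\F_p$ has a one-to-one realization with cyclomatic number at most $N$ and width at most $16n\log N/N$. The graph does not depend on $M$.

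\pf Let $B=2^d$ be the largest power of 2 with $2dB\le N$. Then $d\ge1$, $B\ge N/(4\log N)$ and $p\ge B^{2B}$.

The first $B$ primes are all at most $B^2$. Let $q_j$ be the least power of the $j$th prime that is at least $p^{3/B}$. Then
$$q_j\le B^2p^{3/B}\le p^{4/B},\qquad\prod_{j=1}^Bq_j\ge p^3.$$
Regard the entries of $M$ and $x$ as integers in $[0,p)$. The integer vector $z=Mx$ has entries in $[0,p^3)$, so it is determined by its residues modulo the $q_j$.

The butterfly graph has levels $0,\dots,d$, each with $B$ vertices labeled by $d$-bit strings. Vertices in levels $t-1$ and $t$ are joined if their labels agree outside bit $t$. Every vertex in level 0 is joined to every vertex in level $d$ by a unique path of length $d$, and each edge lies on $B/2$ of these paths. We use two butterflies, identifying the last level of the first with level 0 of the second. The cyclomatic number is $(2d-1)B+1\le N$.

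Divide $x$ and $z$ into $B$ blocks of length at most $b=\lceil n/B\rceil$. The $i$th initial vertex holds block $i$ of $x$, and sends its residue modulo $q_j$ to the $j$th middle vertex. That vertex computes $z\bmod q_j$, and sends block $i$ of the result to the $i$th final vertex. The final vertex recovers its block of $z$ and reduces it modulo $p$.

Each message takes at most $p^{4b/B}$ values, so each edge needs at most $p^{2b}$ states. The width is thus $2b\le4n/B\le16n\log N/N$. All states are functions of $x$. \qed

\section{The cost of group structure}

In this section, we fix the graph and bound the loss from above. Any realization of a linear code satisfies the cut-set bound, and we show that linear realizations come within a factor $O(\sqrt N\log^4N)$ of that bound.

Given positive integers $c_j$ on the edges, we write $c(\partial X)=\sum_{j\in\partial X}c_j$.

\subsection{Graphs with few edges}

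We use the following theorem of R\"acke \cite{R02}. For a connected graph with $V\ge2$ vertices and edge capacities $c_j$, there is a rooted tree $\TT$ of height $O(\log V)$, whose leaves are the vertices of the graph, with the following property. Identify each node of $\TT$ with the set $Y$ of leaves below it. Suppose that demands between pairs of vertices are given, and that for every node $Y$ the total demand with exactly one end in $Y$ is at most $c(\partial Y)$. Then the demands can be routed fractionally in the graph, with load $O(\log^3V)\,c_j$ on each edge $j$.

\stmt{Lemma}{few edges} Let $\G$ have at most $E$ edges, where $E\ge2$. Suppose that a linear code $\CC$ satisfies $\lambda(X)\le c(\partial X)$ for all vertex sets $X$. Then $\CC$ has a linear realization on $\G$ with $\dim\SSS_j=O(\sqrt E\log^4E)\,c_j$.

\pf We may assume that $\G$ has at least two vertices. Realize $\CC$ on $\TT$ by the state space theorem. The state above a node $X$ has at most $c(\partial X)$ coordinates. Assign each coordinate to a \emph{host} $v\in X$, so that the number hosted by $v$ is at most the total capacity of the edges of $\partial X$ at $v$.

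The constraint at a leaf $v$ can be checked at $v$ itself. The constraint at an internal node $X$ involves the coordinates of $X$ and of its children. Let $w$ be their number, and let $w_v$ be the number hosted by $v$. If $Y$ is a proper descendant of $X$, then any edge from $Y$ that leaves $X$, or leaves the child of $X$ containing $Y$, belongs to $\partial Y$. Hence
\begin{equation}\label{hosts}
\sum_{v\in Y}w_v\le2c(\partial Y).
\end{equation}

We check this constraint by \emph{transfers} of single field elements between hosts. We may assume that $w>0$. Let $V'\le\min(w,E+1)$ be the number of hosts, and put $g=\lceil\sqrt{V'}\rceil$. Write the constraint as the kernel of a $w\times w$ matrix, and divide this matrix into $g^2$ blocks with sides at most $2w/g$. Assign at most $\lfloor2g^2w_v/w\rfloor$ blocks to each host $v$. This is possible, because these numbers sum to at least $2g^2-V'\ge g^2$.

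Each coordinate is sent to the owners of the $g$ blocks that use it. Each owner computes the partial row sums of its blocks. The partial sums of row $i$ are sent to the host of coordinate $i$, which checks that their total is zero. The number of transfers with an end at $v$ is at most
$$2gw_v+\frac{2g^2w_v}{w}\cdot\frac{4w}{g}=10gw_v.$$

Now do this for all $X$. A transfer with exactly one end in a node $Y$ must come from a proper ancestor of $Y$. By (\ref{hosts}) and the height bound, there are $O(\sqrt E\log E)\,c(\partial Y)$ such transfers. R\"acke's theorem therefore routes all transfers fractionally with loads at most $\mu c_j$, where $\mu=O(\sqrt E\log^4E)$. We may assume that $\mu\ge\log E$.

As in \cite{RT87}, choose one path for each transfer independently, according to its flow. By the Chernoff bound, edge $j$ is used more than $6\mu c_j$ times with probability at most $2^{-6\mu}<1/E$. Some choice of paths therefore avoids all of these events.

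Give each edge one state coordinate for each path through it. The constraint at a vertex imposes all of its linear computations and checks, with its hosted coordinates hidden. This is a linear realization of $\CC$. \qed

\subsection{Reduction to the 2-core}

We now replace the number of edges by the cyclomatic number. Recall from \cite{F14} that the \emph{2-core} of a cyclic graph is what remains after leaves are repeatedly deleted.

\stmt{Theorem}{linearization} Let $N\ge2$. Suppose that a linear code $\CC$ over $\F_p$ has a realization with cyclomatic number at most $N$ and $|\SSS_j|\le p^{c_j}$, where the $c_j$ are positive integers. Then $\CC$ has a linear realization on the same graph with
$$\dim\SSS_j=O(\sqrt N\log^4N)\,c_j\qquad\text{for every edge }j.$$

\pf By (\ref{cut}), $\lambda(X)\le c(\partial X)$ for all $X$. The cycle-free case follows from the state space theorem, so assume that the graph is cyclic.

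Call a vertex a \emph{branch vertex} if it has degree at least 3 in the 2-core. If there is none, choose any one vertex of the 2-core. The 2-core consists of at most $3N$ paths, possibly closed, between branch vertices. On each path, mark an edge with the least value of $c_j$.

Cutting the marked edges leaves cycle-free fragments, each containing one branch vertex. Merge each fragment into a single vertex. The lemma gives a linear realization on the resulting graph, with $\dim\SSS_e\le Kc_e$ on each marked edge $e$, where $K=O(\sqrt N\log^4N)$.

Replace the constraint of each fragment $\FF$ by the projection of the behavior. Then add to it the space of codewords of $\CC$ supported on $\FF$, taken with zero states. Neither step changes the code. The resulting constraint $\DD$ satisfies
$$\dim\DD_{|X}-\dim\DD_{:X}\le\lambda(X)$$
for the symbols of any vertex set $X$ in $\FF$. Realize $\DD$ on $\FF$ by the state space theorem, treating the states of marked edges as further symbols.

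Let $f$ be an edge of $\FF$, and let $X$ be the side of $f$ in $\FF$ that does not contain the branch vertex. If $f$ is outside the 2-core, then $\partial X=\{f\}$, so $\dim\SSS_f\le\lambda(X)\le c_f$. Otherwise $\partial X=\{f,e\}$, where $e$ is the marked edge on the path containing $f$. Including the state of $e$ raises the dimension of the projection by at most $\dim\SSS_e$, and does not lower that of the cross-section. Hence
$$\dim\SSS_f\le\lambda(X)+\dim\SSS_e\le c_f+c_e+Kc_e\le(K+2)c_f.$$
This is the required bound. \qed

\subsection{The worst-case cost}

Let $\RR$ be any realization of a linear code over $\F_p$, and let $c_j$ be the least positive integer with $|\SSS_j|\le p^{c_j}$. This rounding excludes the trivial saving that comes from spreading one symbol over several parallel edges. The \emph{cost of group structure} for $\RR$ is the least $K\ge1$ such that the code has a group realization on the same graph, with at most $p^{Kc_j}$ states on each edge $j$.

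Let $K_p(N)$ be the supremum of this cost over all such $\RR$ with cyclomatic number at most $N$. The state space theorem says that $K_p(0)=1$.

\stmt{Theorem}{cost of group structure} For all sufficiently large $N$:

(a) $K_p(N)=\Omega_p(N^\varepsilon)$ for every prime $p$, where $\varepsilon=2^{-38}$;

(b) $K_p(N)=\Omega(\sqrt N/\log N)$ for every prime $p\ge2^N$;

(c) $K_p(N)=O(\sqrt N\log^4N)$ for every prime $p$.

\noindent In particular, $\sup_pK_p(N)=N^{1/2+o(1)}$.

\pf Part (c) is the linearization theorem. For (a) and (b), take $n=N$, and choose $M$ outside the exceptional set of Section 3. Let $\RR$ be a realization of $\CC_M$ with cyclomatic number at most $N$, width $\kappa$ and cost $K$. The corresponding group realization has complexity at most $5K\kappa$, so
$$5K\kappa>\lfloor\sqrt N/200\rfloor.$$
Section 4 gives $\kappa=O_p(N^{1/2-\varepsilon})$. If $p\ge2^N$, Section 5 gives $\kappa=O(\log N)$. \qed

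\section{Conclusion}

The optimality of group realizations on cycle-free graphs does not extend to cyclic graphs, even up to a polylogarithmic factor in the state dimensions. It fails over every prime field, on graphs of degree at most 4, and for almost all long systematic codes of rate $1/2$. When the prime may grow, the worst-case factor is the square root of the cyclomatic number, up to logarithmic factors.

For binary codes we have not found the correct exponent. We know only that $K_2(N)$ lies between a small power of $N$ and $N^{1/2+o(1)}$. The small value of $\varepsilon$ is due mainly to the number of columns needed for the design (\ref{design}).

Our lower bound is by counting, and yields no explicit code. Moreover, our results concern only the sizes of realizations. Whether nonlinear realizations of this kind can support accurate iterative decoding remains open.

\end{document}
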